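# A DAI-LIAO METHOD WITH SKEW-SYMMETRIC QUASI-NEWTON MEMORY FOR UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several three-term Dai-Liao conjugate gradient methods add a skew-symmetric rank-two matrix to the identity and discard it after one iteration. We ask what happens when this matrix is kept and updated. The least-change update preserves sufficient descent and Dai-Liao conjugacy, and it obeys an exact determinant identity. With arbitrary Wolfe steps and full or limited memory, the resulting method converges for every continuously differentiable convex function with a bounded level set. For convex functions with Lipschitz gradient it has complexity bounds of the same form as steepest descent, independent of the dimension and the memory. A restart test gives convergence for nonconvex functions that are bounded below and have Lipschitz gradient. The symmetric part of the iteration matrix differs from the identity by rank at most one, so in general it cannot approach the inverse Hessian. Nevertheless, with full memory and a safeguarded acceleration step, the unrestarted method has R-order at least $2^{1/n}$ for uniformly convex functions of $n$ variables with locally Lipschitz Hessian.

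**Keywords.** Conjugate gradient; quasi-Newton update; skew-symmetric matrix; conjugacy condition; global convergence; superlinear convergence.

**AMS subject classifications.** 65K05; 90C30; 90C53.

## 1. Introduction

Conjugate gradient and quasi-Newton methods are standard tools for the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1.1}$$

where $f$ is continuously differentiable and bounded below. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$. Methods of both kinds can be put in the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-Q_kg_k,\tag{1.2}$$

with $Q_k$ built from the vectors $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. The step-length $\alpha_k>0$ usually satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\rho\,\alpha_kg_k^{\mathrm T}d_k,\qquad g_{k+1}^{\mathrm T}d_k\ge\sigma g_k^{\mathrm T}d_k,\qquad 0<\rho<\sigma<1.\tag{1.3}$$

For inexact line searches, Dai and Liao [9] proposed the conjugacy condition

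$$d_{k+1}^{\mathrm T}y_k=-\tau_kg_{k+1}^{\mathrm T}s_k,\qquad \tau_k\ge0.\tag{1.4}$$

Starting from the matrix of Perry [16], Andrei [2] and Yao et al. [20] obtained descent directions satisfying (1.4). Chen [6] studied the matrix

$$Q^{\mathrm{NP}}_{k+1}=I+\frac{y_ks_k^{\mathrm T}-s_ky_k^{\mathrm T}}{s_k^{\mathrm T}y_k}+t\,\frac{s_ks_k^{\mathrm T}}{s_k^{\mathrm T}y_k}\tag{1.5}$$

with $t=1$. The choice $t=0$ gives the three-term Hestenes-Stiefel method of Zhang, Zhou and Li [21]. The middle term of (1.5) is skew-symmetric, so it enforces (1.4) without affecting $g_{k+1}^{\mathrm T}d_{k+1}$.

Formula (1.5) is presented in [6] as a quasi-Newton update, but it is only ever applied to the identity. This loss of memory has a price. With exact steps the method is the classical conjugate gradient method. On a convex quadratic, started from an arbitrary descent direction, that method either terminates or converges only linearly, and the second case is the usual one [8, 17].

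It is therefore natural to ask: *what happens if the skew-symmetric part is carried from one iteration to the next?* Two obstacles appear at once. First, memory can endanger convergence, since the DFP method can fail on a uniformly convex function under Wolfe steps [14]. Second, there is no matrix for the updates to approach. If $K$ is skew-symmetric, $A$ is positive definite and $(I+K)^{\mathrm T}As$ is parallel to $s$ for every $s$, then $A$ is a multiple of $I$.

We show that the least-change update of the skew-symmetric part works despite both obstacles.

1. With any Wolfe steps and any amount of memory, the method converges for convex $C^1$ functions with a bounded level set (Theorem 3.1). If $f$ is $\mu$-uniformly convex with $L$-Lipschitz gradient and minimum value $f^*$, then for every $k$
$$f_k-f^*\le\Big(1-\frac{2\rho(1-\sigma)\mu}{L+t}\Big)^k(f_0-f^*).\tag{1.6}$$
For convex functions with a bounded level set, the rate is $O(1/k)$ if the gradient is Lipschitz and $O(k^{-\nu})$ if it is $\nu$-Hölder (Theorems 3.2 and 3.3).
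2. With a restart test, the method converges for general functions with Lipschitz gradient (Theorem 3.4).
3. With full memory and asymptotically exact steps, convergence to a nondegenerate minimizer with Lipschitz Hessian is R-superlinear. A safeguarded form of the acceleration step used in [6] gives R-order at least $2^{1/n}$ (Theorem 4.1 and Corollary 4.1).

The closest global results concern the BFGS method. Powell's theorem [18] assumes a convex function with bounded Hessian. Jin, Jiang and Mokhtari [12] obtain the factor $1-2e^{-\Psi/k}\rho(1-\sigma)\mu/L$, where $\Psi=\operatorname{tr}(B_0/L)-n-\ln\det(B_0/L)$ and $B_0$ is the initial Hessian approximation. This equals the factor in (1.6) with $t=0$ only when $B_0=LI$, whereas our method uses no information about $L$. The analysis of limited memory BFGS in [15] needs uniform convexity, and its constants deteriorate as the memory grows. Locally, on the other hand, BFGS remains stronger: it is Q-superlinear with unit steps, and we make no such claim.

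Several ideas are borrowed. Nonsymmetric updates with finite termination go back to Huang [11], and the least-change principle is described in [10]. Determinant arguments are due to Powell [18] and Byrd and Nocedal [5], and bounded deterioration to Broyden, Dennis and Moré [3]. Cohen [7] and Burmeister [4] derived $n$-step quadratic convergence from finite termination, for restarted conjugate gradients and for DFP respectively. To our knowledge, the skew-symmetric recursion and its determinant identity are new.

Section 2 describes the method. Section 3 treats global convergence and Section 4 superlinear convergence. Section 5 concludes the paper.

## 2. A Dai-Liao method with skew-symmetric memory

Put

$$\omega_k=s_k^{\mathrm T}y_k,\qquad \lambda_k=\frac{\|y_k\|^2}{\omega_k},\qquad \xi_k=\frac{|g_k^{\mathrm T}s_k|}{\omega_k},\qquad V_k=I-\frac{y_ks_k^{\mathrm T}}{\omega_k}.$$

For a descent direction, (1.3) gives

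$$\omega_k>0,\qquad 0<\xi_k\le\frac1{1-\sigma}.\tag{2.1}$$

Given a skew-symmetric matrix $K_k$, define

$$\widehat K_{k+1}=V_k^{\mathrm T}K_kV_k+\frac{y_ks_k^{\mathrm T}-s_ky_k^{\mathrm T}}{\omega_k}.\tag{2.2}$$

Since $y_k^{\mathrm T}K_ky_k=0$, this is a skew-symmetric correction of rank at most two:

$$\widehat K_{k+1}=K_k+\frac{p_ks_k^{\mathrm T}-s_kp_k^{\mathrm T}}{\omega_k},\qquad p_k=H_k^{\mathrm T}y_k,\qquad H_k=I+K_k.\tag{2.3}$$

To allow limited memory, let $P_k$ be any orthogonal projector whose range contains $s_k$ and $y_k$. For a fixed $t\ge0$, set

$$K_{k+1}=P_k\widehat K_{k+1}P_k,\qquad Q_{k+1}=I+K_{k+1}+t\,\frac{s_ks_k^{\mathrm T}}{\omega_k}.\tag{2.4}$$

The skew-symmetric quasi-Newton algorithm (SKQN) is as follows.

**Algorithm 2.1 (SKQN)**

**Step 0.** Choose $x_0$, $t\ge0$, $0<\rho<\sigma<1$ and a nondecreasing sequence $\Lambda_k\in(0,\infty]$. Set $K_0=0$, $Q_0=I$ and $k=0$.

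**Step 1.** Stop if $g_k=0$. Otherwise set $d_k=-Q_kg_k$.

**Step 2.** Find $\alpha_k$ satisfying (1.3), and put $z_k=x_k+\alpha_kd_k$.

**Step 3** (optional acceleration). Compute
$$\widehat\alpha_k=\alpha_k\,\frac{g_k^{\mathrm T}d_k}{(g_k-g(z_k))^{\mathrm T}d_k}.$$
If the step-length $\widehat\alpha_k$ satisfies (1.3), replace $\alpha_k$ by it.

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$ and form $s_k$, $y_k$ and $\lambda_k$.

**Step 5.** If $\lambda_k>\Lambda_k$, restart with $K_{k+1}=0$ and $Q_{k+1}=I$. Otherwise use (2.2) and (2.4).

**Step 6.** Increase $k$ by one and return to Step 1.

REMARK 2.1. Update (2.2) is the skew-symmetric analogue of BFGS. Among skew-symmetric $K$, the vector $(I+K)^{\mathrm T}y_k$ is parallel to $s_k$ exactly when $Ky_k=y_k-\lambda_ks_k$, and $\widehat K_{k+1}$ satisfies this equation. Let $B$ be symmetric positive definite with $Bs_k=y_k$. Then $\widehat K_{k+1}$ minimizes $\|B^{1/2}(K-K_k)B^{1/2}\|_F$ under this constraint. Indeed, two feasible matrices differ by a skew-symmetric $Z$ with $Zy_k=0$. The weighted inner product of $Z$ with the correction in (2.3) is $2p_k^{\mathrm T}BZy_k/\omega_k=0$.

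REMARK 2.2. *Full memory* means $P_k=I$, at a cost of $O(n^2)$ per iteration. Projecting onto the span of the last $m$ pairs $(s_i,y_i)$ needs $O(mn)$ storage. For $m=1$, the matrix $P_kV_k^{\mathrm T}K_kV_kP_k$ is skew-symmetric, is supported on a subspace of dimension at most two, and annihilates the nonzero vector $y_k$ of that subspace. It therefore vanishes, and (2.4) reduces to (1.5).

REMARK 2.3. Step 3 is Andrei's acceleration scheme [1], with an added test so that the step actually taken is a Wolfe step. The test in Step 5 is in the spirit of the cautious update of Li and Fukushima [13] and is needed only for nonconvex functions. We call the method *unrestarted* if $\Lambda_k\equiv\infty$.

## 3. Convergence analysis

We assume throughout that the algorithm does not stop at Step 1. In this section the projectors $P_k$ are arbitrary. Write

$$\Omega=\{x:f(x)\le f_0\},\qquad f^*=\inf f,\qquad \Delta_k=f_k-f_{k+1}.$$

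LEMMA 3.1. *For every $k$ we have $g_k^{\mathrm T}d_k\le-\|g_k\|^2$, and hence $\|d_k\|\ge\|g_k\|$. If there is no restart at iteration $k$, then*

$$H_{k+1}^{\mathrm T}y_k=\lambda_ks_k,\tag{3.1}$$

$$g_{k+1}^{\mathrm T}d_{k+1}=-\|g_{k+1}\|^2-t\,\frac{(g_{k+1}^{\mathrm T}s_k)^2}{\omega_k},\tag{3.2}$$

*and (1.4) holds with $\tau_k=\lambda_k+t$.*

*Proof.* The descent inequality is clear when $Q_k=I$. Suppose that it holds at iteration $k$, so that $\omega_k>0$, and that no restart occurs. Skew-symmetry of $K_{k+1}$ gives (3.2). Since $V_ky_k=0$, we have $\widehat K_{k+1}y_k=y_k-\lambda_ks_k$. The projector $P_k$ fixes $s_k$ and $y_k$, so $K_{k+1}y_k=y_k-\lambda_ks_k$ as well. This is (3.1). It gives $Q_{k+1}^{\mathrm T}y_k=(\lambda_k+t)s_k$, which implies (1.4). □

Thus the algorithm is well defined, and (1.3) yields

$$\rho\,\alpha_k\|g_k\|^2\le\rho\,|g_k^{\mathrm T}s_k|\le\Delta_k.\tag{3.3}$$

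The next identity is the basis of the global analysis.

LEMMA 3.2. *For every $k$,*

$$\det(I+\widehat K_{k+1})=\frac{\lambda_k\|H_k^{-1}s_k\|^2}{\omega_k}\,\det H_k.\tag{3.4}$$

*Proof.* We drop the index. Since $u^{\mathrm T}Hu=\|u\|^2$ for all $u$, the matrix $H$ is invertible and

$$u^{\mathrm T}H^{-1}u=\|H^{-1}u\|^2.\tag{3.5}$$

By (2.3), $I+\widehat K=H+\omega^{-1}[\,p,\,-s\,][\,s,\,p\,]^{\mathrm T}$. Moreover $p^{\mathrm T}H^{-1}=y^{\mathrm T}$ and $y^{\mathrm T}p=\|y\|^2$. The determinant formula for a low-rank correction gives

$$\frac{\det(I+\widehat K)}{\det H}=\det\begin{pmatrix}1+s^{\mathrm T}H^{-1}p/\omega&-s^{\mathrm T}H^{-1}s/\omega\\ \lambda&0\end{pmatrix}=\frac{\lambda\,s^{\mathrm T}H^{-1}s}{\omega}.$$

Now apply (3.5). □

LEMMA 3.3. *For every $k$ we have $\det Q_k\ge1$. If there is no restart at iteration $k$, then*

$$\det Q_{k+1}\le\alpha_k\xi_k(\lambda_k+t)\det Q_k.\tag{3.6}$$

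*Proof.* Let $K$ be skew-symmetric with singular values $\varsigma_i$. The eigenvalues of $K$ are zero or occur in conjugate imaginary pairs, so $\det(I+K)=\prod_i(1+\varsigma_i^2)^{1/2}$. Multiplication by an orthogonal projector does not increase any singular value. Hence $\det H_k\ge1$ and, in the absence of a restart,

$$\det H_{k+1}\le\det(I+\widehat K_{k+1}).\tag{3.7}$$

Put $\theta_k=\det Q_k/\det H_k$. We claim that $\theta_k\ge1$ and

$$\|H_k^{-1}d_k\|^2\le\theta_k\,|g_k^{\mathrm T}d_k|.\tag{3.8}$$

If $k=0$ or a restart has just occurred, then $Q_k=H_k=I$ and the claim is trivial. Otherwise (3.1) gives $H_k^{-\mathrm T}s_{k-1}=y_{k-1}/\lambda_{k-1}$. By (3.5),

$$\|H_k^{-1}s_{k-1}\|^2=s_{k-1}^{\mathrm T}H_k^{-1}s_{k-1}=\frac{\omega_{k-1}}{\lambda_{k-1}}.$$

The rank-one determinant formula therefore gives $\theta_k=1+t/\lambda_{k-1}$. Furthermore,

$$\|H_k^{-1}d_k\|\le\|g_k\|+\frac{t\,|g_k^{\mathrm T}s_{k-1}|}{\omega_{k-1}}\|H_k^{-1}s_{k-1}\|=\|g_k\|+\sqrt{\frac t{\lambda_{k-1}}}\;\sqrt{\frac{t\,(g_k^{\mathrm T}s_{k-1})^2}{\omega_{k-1}}}.$$

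The Cauchy-Schwarz inequality and (3.2) prove (3.8).

Combining (3.4), (3.7) and (3.8) with $s_k=\alpha_kd_k$, we obtain

$$\det H_{k+1}\le\alpha_k\xi_k\lambda_k\theta_k\det H_k=\alpha_k\xi_k\lambda_k\det Q_k.$$

Multiplication by $\theta_{k+1}=1+t/\lambda_k$ gives (3.6). □

If there is no restart at iterations $j,\dots,k-1$, it follows that

$$\prod_{i=j}^{k-1}\alpha_i\xi_i(\lambda_i+t)\ge\frac1{\det Q_j}.\tag{3.9}$$

The first inequality in (3.3) bounds each factor:

$$\alpha_i\xi_i(\lambda_i+t)\le\frac{\xi_i^2\|y_i\|^2+t\,\xi_i|g_i^{\mathrm T}s_i|}{\|g_i\|^2}.\tag{3.10}$$

In particular, the gradient cannot change very little at every step. Our first theorem uses only this fact and needs no Lipschitz condition.

THEOREM 3.1. *Let $\Omega$ be bounded and let $\{x_k\}$ be generated by unrestarted* SKQN.

(i) *If $f$ is convex, then $f_k\to f^*$ and $g_k\to0$.*

(ii) *If $s_k\to0$, then $\liminf_{k\to\infty}\|g_k\|=0$, whether or not $f$ is convex.*

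*Proof.* We have $\Delta_k\to0$, so $g_k^{\mathrm T}s_k\to0$ by (3.3). We first show that $y_k\to0$. In case (ii) this follows from uniform continuity of $g$ on $\Omega$.

In case (i), let $(x,x')$ be a cluster point of $(x_k,x_{k+1})$. Then $f(x')=f(x)$ and $g(x)^{\mathrm T}(x'-x)=0$. The convex function $u\mapsto f(u)-g(x)^{\mathrm T}u$ is minimized at $x$ and has the same value at $x'$. Hence $g(x')=g(x)$, and $y_k\to0$ by compactness.

If $\|g_k\|$ were bounded away from zero, then by (2.1) the right side of (3.10) would tend to zero. This contradicts (3.9) with $j=0$, and so $\liminf\|g_k\|=0$.

In case (i), some cluster point is therefore a minimizer. Since $f_k$ decreases, $f_k\to f^*$. All cluster points are then minimizers, which gives $g_k\to0$. □

We turn to rates. Suppose that $f$ is convex and that, for some $0<\nu\le1$,

$$\|g(x)-g(x')\|\le L\|x-x'\|^\nu,\qquad\forall x,x'\in\mathbb R^n.\tag{3.11}$$

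Then the standard inequality

$$\omega_k\ge\frac{2\nu}{1+\nu}L^{-1/\nu}\|y_k\|^{1+1/\nu}\tag{3.12}$$

holds. To see this, apply the descent lemma at $x_{k+1}$ to $h(u)=f(u)-g_k^{\mathrm T}u$, which is minimized at $x_k$. This gives $h(x_{k+1})-h(x_k)\ge\frac{\nu}{1+\nu}L^{-1/\nu}\|y_k\|^{1+1/\nu}$. Adding the same inequality with the two points exchanged proves (3.12).

THEOREM 3.2. *Let $f$ be convex with $L$-Lipschitz gradient, and put $c=\rho(1-\sigma)/(L+t)$. For every $k\ge1$, unrestarted* SKQN *satisfies the following bounds.*

(i) $\min_{i<k}\|g_i\|^2\le(f_0-f^*)/(ck)$.

(ii) *If $\Omega$ lies within distance $D$ of a minimizer, then $f_k-f^*\le D^2/(ck)$.*

(iii) *If $f$ is uniformly convex with modulus $\mu$, then $f_k-f^*\le(1-2\mu c)^k(f_0-f^*)$.*

*Proof.* By (3.12), $\lambda_i\le L$. Thus (2.1) and (3.9) show that the geometric mean of $\alpha_0,\dots,\alpha_{k-1}$ is at least $(1-\sigma)/(L+t)$. The arithmetic-geometric mean inequality and (3.3) give

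$$\sum_{i<k}\frac{\Delta_i}{\|g_i\|^2}\ge ck.\tag{3.13}$$

This proves (i).

Put $\delta_i=f_i-f^*$. In case (ii), convexity gives $\delta_i\le D\|g_i\|$, so

$$\frac1{\delta_{i+1}}-\frac1{\delta_i}\ge\frac{\Delta_i}{\delta_i^2}\ge\frac{\Delta_i}{D^2\|g_i\|^2}.$$

Summing and using (3.13) proves (ii).

In case (iii) we have $\|g_i\|^2\ge2\mu\delta_i$. Therefore

$$\frac{\delta_k}{\delta_0}=\prod_{i<k}\Big(1-\frac{\Delta_i}{\delta_i}\Big)\le\Big(1-\frac1k\sum_{i<k}\frac{\Delta_i}{\delta_i}\Big)^k\le(1-2\mu c)^k.\qquad\square$$

For $t=0$, these are exactly the bounds given by the usual analysis of steepest descent with Wolfe steps.

THEOREM 3.3. *Let $f$ be convex and satisfy (3.11) with $0<\nu<1$, and let $\Omega$ lie within distance $D$ of a minimizer. Then unrestarted* SKQN *satisfies $f_k-f^*\le Ck^{-\nu}$ for $k\ge1$, where $C$ depends only on $\nu,L,D,t,\rho,\sigma$ and $f_0-f^*$.*

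*Proof.* Let $C$ denote varying constants with this dependence, and put $q=2\nu/(1+\nu)<1$. By (3.12), (2.1) and (3.3),

$$\xi_i^2\|y_i\|^2\le C\xi_i^2\omega_i^q=C\xi_i^{2-q}|g_i^{\mathrm T}s_i|^q\le C\Delta_i^q.$$

Also $t\xi_i|g_i^{\mathrm T}s_i|\le C\Delta_i\le C\Delta_i^q$, because $\Delta_i\le f_0-f^*$. Hence (3.9) and (3.10) give $\prod_{i<k}(C\Delta_i^q/\|g_i\|^2)\ge1$. Since $2/q=1+1/\nu$, the arithmetic-geometric mean inequality yields

$$\sum_{i<k}\frac{\Delta_i}{\|g_i\|^{1+1/\nu}}\ge\frac kC.$$

With $\delta_i=f_i-f^*\le D\|g_i\|$, convexity of $u\mapsto u^{-1/\nu}$ gives

$$\delta_{i+1}^{-1/\nu}-\delta_i^{-1/\nu}\ge\frac{\Delta_i}{\nu\,(D\|g_i\|)^{1+1/\nu}}.$$

Summation completes the proof. □

For nonconvex functions some safeguard is to be expected. When $n=2$ and the steps are exact, unrestarted SKQN is the Polak-Ribière-Polyak method, which can cycle [19]. The test in Step 5 is sufficient.

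THEOREM 3.4. *Let $f$ be bounded below with $L$-Lipschitz gradient, and let every $\Lambda_k$ be finite. Then for $k\ge1$,* SKQN *satisfies*

$$\min_{i<k}\|g_i\|^2\le\frac{2(\max\{L,\Lambda_k\}+t)(f_0-f^*)}{\rho(1-\sigma)k}.$$

*In particular, $\liminf\|g_k\|=0$ if $\Lambda_k=o(k)$.*

*Proof.* Split $\{0,\dots,k-1\}$ into blocks, starting a new block after each restart. A block $\{j,\dots,j+\ell-1\}$ has $Q_j=I$.

If $\ell=1$, then $d_j=-g_j$ and $(1-\sigma)\|g_j\|^2\le y_j^{\mathrm T}d_j\le L\alpha_j\|g_j\|^2$. Thus $\alpha_j\ge(1-\sigma)/L$.

If $\ell\ge2$, the first $\ell-1$ iterations of the block have no restart and satisfy $\lambda_i\le\Lambda_k$. By (3.9) and the arithmetic-geometric mean inequality, their step-lengths sum to at least $(\ell-1)(1-\sigma)/(\Lambda_k+t)$, and $\ell-1\ge\ell/2$.

Adding over the blocks gives

$$\sum_{i<k}\alpha_i\ge\frac{(1-\sigma)k}{2(\max\{L,\Lambda_k\}+t)}.$$

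The result follows from $\rho\sum_{i<k}\alpha_i\|g_i\|^2\le f_0-f^*$. □

## 4. Superlinear convergence

So far memory has been shown to do no harm. We now show what it gains.

**Assumption A**

(i) The iterates converge to a stationary point $x^*$. The Hessian is Lipschitz continuous near $x^*$, and $A=\nabla^2f(x^*)$ is positive definite.

(ii) The memory is full, and $\lim_k\Lambda_k>\|A\|$.

Fix a ball about $x^*$ on which the Hessian is Lipschitz and $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. In this section $C$ denotes varying constants that are independent of the iteration index but may depend on $n$, $f$ and the run.

For large $k$ we have $y_k=A_ks_k$, where $A_k$ is the average of the Hessian over $[x_k,x_{k+1}]$. Thus $\lambda_k\le\|A_k\|\to\|A\|$, and only finitely many restarts occur. Since $f_k$ decreases, for large $k$ and all $j\ge k$,

$$\|x_j-x^*\|+\|g_j\|+\|s_j\|+\|A_j-A\|\le C\|g_k\|.\tag{4.1}$$

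We also have

$$\omega_k\ge\mu\|s_k\|^2,\qquad \lambda_k\le L,\qquad \alpha_k=\frac{\|s_k\|}{\|d_k\|}\le C.\tag{4.2}$$

LEMMA 4.1. *Under Assumption* A, *$\|g_k\|$ tends to zero at least R-linearly.*

*Proof.* Fix $j$ beyond the last restart and large enough for (4.1) and (4.2). By (3.9), for all large $k$,

$$\sum_{i=j}^{k-1}\alpha_i\ge\frac{(1-\sigma)(k-j)}{2(L+t)}.$$

Put $\delta_i=f_i-f(x^*)$. By (3.3), $\delta_{i+1}\le(1-2\mu\rho\alpha_i)\delta_i$ for $i\ge j$. Hence $\delta_k$ decays geometrically, and $\|g_k\|^2\le C\delta_k$. □

We do not show that the matrices $K_k$ are bounded. It is enough that the corrections are bounded on average. Put

$$\pi_k=1+\frac{\|p_k\|}{\|s_k\|}.$$

LEMMA 4.2. *Under Assumption* A, *$\sum_{j\le k}\pi_j^2\le Ck$ for $k\ge1$.*

*Proof.* Let $\bar K_k=A^{1/2}K_kA^{1/2}$. For a large index $k$, put $r=\|A^{1/2}s_k\|$ and

$$\bar s=\frac{A^{1/2}s_k}r,\qquad\bar y=\frac{A^{-1/2}y_k}r,\qquad\bar p=\frac{A^{1/2}p_k}r,\qquad\bar\omega=\bar s^{\mathrm T}\bar y.$$

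Then $\|\bar s\|=1$ and $\bar p=A\bar y-\bar K_k\bar y$, and (2.3) becomes

$$\bar K_{k+1}=\bar K_k+\frac{\bar p\bar s^{\mathrm T}-\bar s\bar p^{\mathrm T}}{\bar\omega}.$$

By (4.1), the vector $e=\bar y-\bar s$ satisfies $\|e\|\le C\|g_k\|$. In particular $\bar\omega\to1$. Expanding the Frobenius norm and using $\bar K_k\bar s=A\bar y-\bar p-\bar K_ke$, we find

$$\begin{aligned}\|\bar K_{k+1}\|_F^2&\le\|\bar K_k\|_F^2+\frac4{\bar\omega}\bar p^{\mathrm T}\bar K_k\bar s+\frac2{\bar\omega^2}\|\bar p\|^2\\&\le\|\bar K_k\|_F^2-\Big(\frac4{\bar\omega}-\frac2{\bar\omega^2}\Big)\|\bar p\|^2+C\|\bar p\|\big(1+\|g_k\|\,\|\bar K_k\|_F\big).\end{aligned}$$

The coefficient in parentheses tends to $2$. Young's inequality therefore gives, for large $k$,

$$\|\bar K_{k+1}\|_F^2+\|\bar p\|^2\le(1+C\|g_k\|^2)\|\bar K_k\|_F^2+C.\tag{4.3}$$

By Lemma 4.1, $\sum\|g_k\|^2<\infty$. Dropping $\|\bar p\|^2$ from (4.3) shows that $\|\bar K_k\|_F^2\le Ck$. Summing (4.3) then bounds the sum of the terms $\|\bar p\|^2$ up to index $k$ by $Ck$. Finally, $\pi_k\le1+C\|\bar p\|$. □

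We measure the error of the line search by

$$\eta_k=\frac{|g_{k+1}^{\mathrm T}s_k|}{|g_k^{\mathrm T}s_k|}.$$

LEMMA 4.3. *Under Assumption* A, *for all large $k$,*

$$\|g_{k+n}\|\le C\,\Pi_k^{\,n}\,\varepsilon_k\|g_k\|,\tag{4.4}$$

*where $\Pi_k=\max_{k\le j<k+n}\pi_j$ and $\varepsilon_k=\|g_k\|+\max_{k\le j<k+n}\eta_j$.*

*Proof.* Write $G=\|g_k\|$, $\Pi=\Pi_k$ and $\varepsilon=\varepsilon_k$. Let $v_i=s_i/\|s_i\|$ and $w_i=y_i/\|s_i\|=A_iv_i$. For $k<j\le k+n$ define

$$a_j=\max_{k\le i<j}|g_j^{\mathrm T}v_i|,\qquad b_j=\max_{k\le i<j}|d_j^{\mathrm T}w_i|,$$

and put $a_k=b_k=0$. These numbers measure the loss of orthogonality and of conjugacy.

We first estimate $a_{j+1}$ for $k\le j<k+n$. We have $|g_{j+1}^{\mathrm T}v_j|\le\eta_j\|g_j\|\le C\varepsilon G$. For $k\le i<j$,

$$g_{j+1}^{\mathrm T}v_i=g_j^{\mathrm T}v_i+\alpha_jd_j^{\mathrm T}w_i+s_j^{\mathrm T}(A_j-A_i)v_i.$$

By (4.1) and (4.2),

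$$a_{j+1}\le a_j+Cb_j+C\varepsilon G.\tag{4.5}$$

Next we estimate $b_j$. Let $k\le i<j\le k+n$. Start from (3.1) at iteration $i$ and apply (2.3) at iterations $i+1,\dots,j-1$. This gives

$$H_j^{\mathrm T}w_i=\lambda_iv_i+\sum_{l=i+1}^{j-1}\frac{(p_l^{\mathrm T}w_i)s_l-(s_l^{\mathrm T}w_i)p_l}{\omega_l}.$$

Consequently,

$$-d_j^{\mathrm T}w_i=\lambda_ig_j^{\mathrm T}v_i+\sum_{l=i+1}^{j-1}\frac{(p_l^{\mathrm T}w_i)(g_j^{\mathrm T}s_l)-(s_l^{\mathrm T}w_i)(g_j^{\mathrm T}p_l)}{\omega_l}+t\,\frac{(g_j^{\mathrm T}s_{j-1})(s_{j-1}^{\mathrm T}w_i)}{\omega_{j-1}}.$$

The first and last terms are at most $Ca_j$ in absolute value. In the sum we use $\|w_i\|\le L$, $\omega_l\ge\mu\|s_l\|^2$ and

$$\|p_l\|\le\Pi\|s_l\|,\qquad|g_j^{\mathrm T}s_l|\le a_j\|s_l\|,\qquad|s_l^{\mathrm T}w_i|\le\frac{b_l\|s_l\|}{\|g_l\|},\qquad\|g_j\|\le C\|g_l\|.$$

The third bound holds because $\|d_l\|\ge\|g_l\|$, and the fourth by (4.1). Hence

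$$b_j\le C\Pi\Big(a_j+\max_{k\le l<j}b_l\Big).\tag{4.6}$$

Since $\Pi\ge1$, an induction of $n$ steps on (4.5) and (4.6) gives $a_j,b_j\le C\Pi^{j-k}\varepsilon G$. For $k\le i<j\le k+n$ it follows that

$$|v_j^{\mathrm T}Av_i|\le\frac{b_j}{\|g_j\|}+\|A-A_i\|\le\frac{C\Pi^n\varepsilon G}{\|g_{k+n}\|}+CG.$$

The $n+1$ unit vectors $v_k,\dots,v_{k+n}$ are linearly dependent, so the matrix $(v_j^{\mathrm T}Av_i)$ is singular. Its diagonal entries are at least $\mu$. By Gershgorin's theorem, some off-diagonal entry has absolute value at least $\mu/n$. For large $k$ we have $CG\le\mu/(2n)$, and (4.4) follows. □

REMARK 4.1. For a strictly convex quadratic and exact steps, the last term of (4.5) is absent, so $a_j=b_j=0$. The full memory method therefore terminates within $n$ steps from *every* skew-symmetric initial matrix. By [8, 17], the memoryless method lacks this property.

THEOREM 4.1. *Suppose that Assumption* A *holds.*

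(i) *If $\eta_k\to0$, then $\|x_k-x^*\|^{1/k}\to0$.*

(ii) *If $\eta_k=O(\|g_k\|)$, then there is $\gamma>0$ such that, for all large $k$,*

$$\|g_{k+n}\|\le Ck^{n/2}\|g_k\|^2,\qquad\|x_k-x^*\|\le\exp(-\gamma\,2^{k/n}).$$

*Proof.* (i) Fix a large $k_0$ and put $k_J=k_0+Jn$. The windows defining $\Pi_{k_0},\Pi_{k_1},\dots$ are disjoint, so Lemma 4.2 gives $\sum_{i<J}\Pi_{k_i}^2\le CJ$. By the arithmetic-geometric mean inequality, $\prod_{i<J}\Pi_{k_i}^n\le C^J$. Lemma 4.3 now yields

$$\|g_{k_J}\|\le C^J\|g_{k_0}\|\prod_{i<J}\varepsilon_{k_i}.$$

Since $\varepsilon_k\to0$, we get $\|g_{k_J}\|^{1/J}\to0$. The remaining indices are covered by (4.1).

(ii) Here $\varepsilon_k\le C\|g_k\|$ by (4.1), and $\Pi_k\le C\sqrt k$ by Lemma 4.2. Thus (4.4) gives the first estimate, say with constant $C_1$.

Put $u_k=2C_1k^{n/2}\|g_k\|$. For large $k$ we have $(k+n)^{n/2}\le2k^{n/2}$, and hence $u_{k+n}\le u_k^2$. By Lemma 4.1, $u_k\to0$. Choose a large $k_0$ with $u_{k_0}\le1/2$. Then $u_{k_0+Jn}\le2^{-2^J}$ for all $J$, and (4.1) gives the second estimate. □

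It remains to show that Step 3 supplies the accuracy required in (ii).

LEMMA 4.4. *Suppose that Assumption* A(i) *holds, that $\rho<1/2$ and that Step 3 is used. Suppose also that either $f$ is convex or Step 2 enforces $|g(z_k)^{\mathrm T}d_k|\le\sigma|g_k^{\mathrm T}d_k|$. Then $\widehat\alpha_k$ is accepted for all large $k$, and $\eta_k=O(\|g_k\|)$.*

*Proof.* We first note that $z_k\to x^*$. For convex $f$, this follows from $f(z_k)\le f_k\to f(x^*)$. In the other case, $\widehat\alpha_k$ is at least half the trial step-length, so $\|z_k-x_k\|\le2\|s_k\|\to0$.

For large $k$, let $\phi(a)=f(x_k+ad_k/\|d_k\|)$, $\delta=-\phi'(0)\le\|g_k\|$ and $\bar a=\|z_k-x_k\|$. From $\phi(\bar a)\le\phi(0)$ and $\phi''\ge\mu$ we get $\bar a\le2\delta/\mu$.

The secant slope $m=(\phi'(\bar a)-\phi'(0))/\bar a$ is an average of $\phi''$ over $[0,\bar a]$. Hence $m\ge\mu$, and $|\phi''-m|\le C\delta$ on $[0,2\delta/\mu]$. The accelerated step has length $\widehat a=\delta/m\le\delta/\mu$. Integration gives

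$$|\phi'(\widehat a)|\le C\delta^2,\qquad\phi(\widehat a)-\phi(0)\le-\big(\tfrac12-C\delta\big)\delta\,\widehat a.$$

Since $\delta\to0$ and $\rho<1/2$, both conditions in (1.3) eventually hold for $\widehat\alpha_k$. Then $\eta_k=|\phi'(\widehat a)|/\delta\le C\|g_k\|$. □

COROLLARY 4.1. *Let $f$ be uniformly convex with locally Lipschitz Hessian. Apply unrestarted* SKQN *with full memory, Step 3, any $t\ge0$ and any Wolfe line search with $\rho<1/2$. From every starting point, the iterates either reach the minimizer or converge to it with R-order at least $2^{1/n}$.*

*Proof.* The level set is bounded and the minimizer is unique, so Theorem 3.1(i) gives Assumption A. Apply Lemma 4.4 and Theorem 4.1(ii). □

The same local rate holds for the restarted method of Theorem 3.4 when $\Lambda_k\to\infty$, provided Assumption A and the hypotheses of Lemma 4.4 are satisfied. For example, $\Lambda_k=\ln(k+2)$ gives both the global bound and the local rate.

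## 5. Conclusions

The skew-symmetric term of the modified Perry matrix can be updated recursively without losing sufficient descent or Dai-Liao conjugacy. The determinant of the iteration matrix never falls below one, and its growth is controlled by the step-length. For convex functions, this gives the guarantees of steepest descent under Wolfe steps, for every amount of memory and without knowledge of any problem constant. With full memory, conjugacy is inherited from earlier steps. Together with the acceleration step, this gives R-order at least $2^{1/n}$ at nondegenerate minimizers with Lipschitz Hessian, although the matrices need not approach the inverse Hessian.

The results are theoretical, and no numerical comparison has been made. We leave open whether $K_k$ stays bounded under Assumption A, and whether the order $2^{1/n}$ is sharp.

## REFERENCES

[1] N. Andrei, *Acceleration of conjugate gradient algorithms for unconstrained optimization*, Appl. Math. Comput., 213:361–369, 2009.

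[2] N. Andrei, *A simple three-term conjugate gradient algorithm for unconstrained optimization*, J. Comput. Appl. Math., 241:19–29, 2013.

[3] C.G. Broyden, J.E. Dennis, and J.J. Moré, *On the local and superlinear convergence of quasi-Newton methods*, J. Inst. Math. Appl., 12:223–245, 1973.

[4] W. Burmeister, *Die Konvergenzordnung des Fletcher-Powell-Algorithmus*, Z. Angew. Math. Mech., 53:693–699, 1973.

[5] R.H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26:727–739, 1989.

[6] Y.T. Chen, *A globally convergent Dai-Liao conjugate gradient method using quasi-Newton update for unconstrained optimization*, Commun. Math. Sci., 21:281–297, 2023.

[7] A.I. Cohen, *Rate of convergence of several conjugate gradient algorithms*, SIAM J. Numer. Anal., 9:248–259, 1972.

[8] H. Crowder and P. Wolfe, *Linear convergence of the conjugate gradient method*, IBM J. Res. Develop., 16:431–433, 1972.

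[9] Y.H. Dai and L.Z. Liao, *New conjugacy conditions and related nonlinear conjugate gradient methods*, Appl. Math. Optim., 43:87–101, 2001.

[10] J.E. Dennis and R.B. Schnabel, *Least change secant updates for quasi-Newton methods*, SIAM Rev., 21:443–459, 1979.

[11] H.Y. Huang, *Unified approach to quadratically convergent algorithms for function minimization*, J. Optim. Theory Appl., 5:405–423, 1970.

[12] Q. Jin, R. Jiang, and A. Mokhtari, *Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search*, Adv. Neural Inf. Process. Syst., 37, 2024.

[13] D.H. Li and M. Fukushima, *On the global convergence of the BFGS method for nonconvex unconstrained optimization problems*, SIAM J. Optim., 11:1054–1064, 2001.

[14] B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan, *On the nonconvergence of the DFP method*, arXiv:2608.21708, 2026.

[15] D.C. Liu and J. Nocedal, *On the limited memory BFGS method for large scale optimization*, Math. Program., 45:503–528, 1989.

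[16] A. Perry, *A modified conjugate gradient algorithm*, Oper. Res., 26:1073–1078, 1978.

[17] M.J.D. Powell, *Some convergence properties of the conjugate gradient method*, Math. Program., 11:42–49, 1976.

[18] M.J.D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, in Nonlinear Programming, SIAM-AMS Proc., 9:53–72, 1976.

[19] M.J.D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Numerical Analysis, Lecture Notes in Math., 1066:122–141, 1984.

[20] S.W. Yao, Q.L. Feng, L. Li, and J.Q. Xu, *A class of globally convergent three-term Dai-Liao conjugate gradient methods*, Appl. Numer. Math., 151:354–366, 2020.

[21] L. Zhang, W.J. Zhou, and D.H. Li, *Some descent three-term conjugate gradient methods and their global convergence*, Optim. Methods Softw., 22:697–711, 2007.
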